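\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\br}[3]{\langle #1,#2\rangle_{#3}}

\title{On the gradient flow of the squared distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the 1990s, Jost and Mayer constructed proximal mappings and gradient flows for convex functions on complete CAT(0) spaces. We prove a converse that involves one function and no geometric hypothesis: a complete metric space $X$ is CAT(0) if and only if its squared distance, as a function on $X\times X$, has a gradient flow in the sense of the evolution variational inequality. The existence of geodesics is part of the conclusion. The same holds for the Dirichlet energy of any finite connected graph with at least one edge and, if $X$ is assumed geodesic, for the harmonic map heat flow from any closed Riemannian manifold.
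\end{abstract}

\section{Introduction}

In 1995, Jost \cite{Jos95} carried proximal minimization over from Hilbert spaces to complete CAT(0) spaces. In 1998, Mayer \cite{May98} used it to construct gradient flows of convex functions there, among them the heat flow for harmonic maps. Much of this theory depends on one estimate. If $f$ is convex and $u'$ minimizes $d^2(u,\cdot)+\lambda f$, then
\begin{equation}\label{P}
d^2(u',v)+\lambda f(u')\leq d^2(u,v)+\lambda f(v)\qquad\text{for all }v.
\end{equation}
This estimate makes proximal sequences Fej\'er monotone and leads to their weak convergence \cite{Bac13}. Its continuous form is the {\it evolution variational inequality} (EVI) of Ambrosio, Gigli and Savar\'e \cite{AGS08}.

Both forms make sense in any metric space, and there has been steady interest in using them beyond the CAT(0) setting. Ohta and P\'alfia \cite{OhtPal17} obtained gradient flows from the semiconvexity of the squared distance and a symmetry of its first variation, and Laschos \cite{Las26} has recently covered spaces with no one-sided curvature bound. Sipo\c s \cite{Sip25} proved that the squared distance is uniformly convex on bounded subsets of $UCW$-hyperbolic spaces, and deduced that proximal mappings exist in the complete ones. One is led to ask how much geometry is hidden in \eqref{P}.

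We show that, for one particular function, the answer is the whole of CAT(0) geometry. A complete metric space $X$ is CAT(0) if and only if, for all $x$, $y\in X$ and $\lambda>0$, there are $x'$, $y'\in X$ such that
\begin{equation}\label{E}
d^2(x',z)+d^2(y',w)+\lambda d^2(x',y')\leq d^2(x,z)+d^2(y,w)+\lambda d^2(z,w)\qquad\text{for all }z,\,w\in X.
\end{equation}
Equivalently, $d^2:X\times X\to\R$ has a gradient flow in the EVI sense. This is a counterpart, for non-positive curvature, of the description of Riemannian lower Ricci bounds by the EVI flow of the entropy \cite{AGS14}.

The closest earlier characterizations start from a geodesic space. Such a space is CAT(0) if it satisfies the quadrilateral inequality (Berg and Nikolaev \cite{BerNik08}), or if it is Busemann convex and Ptolemaic (Foertsch, Lytchak and Schroeder \cite{FLS07}). Kell \cite[Theorem 19 and Proposition 13]{Kel16} reached the same conclusion for complete, uniformly convex, Busemann convex spaces with the symmetry of Ohta and P\'alfia. For the link between the EVI and inner products in Banach spaces, see \cite{RenTol12}. It is also known that a function with an EVI flow is convex along whatever geodesics the space has \cite{DanSav08,MurSav20}. In our setting, the geodesics, the symmetry and Busemann convexity all have to be derived.

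The familiar definition of CAT(0) spaces by the midpoint inequality \eqref{cn} below also produces geodesics, but it does so through its sharp constant $1/4$. Testing the flow of $d^2$ against points of the diagonal gives only $1/8$, even on the real line. The proof therefore takes another route. We pass from \eqref{E} to long chains whose interior points have negligible mass, and obtain an inequality along limits of shortest chains. This inequality first forces those limits to be geodesics, and then improves itself to the sharp one.

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:main} proves the main result for the Dirichlet energy of any finite connected graph with at least one edge, $d^2$ being the case of a single edge. Section~\ref{sec:heat} gives the converse of Mayer's theorem on the harmonic map heat flow, for closed source manifolds and complete geodesic targets. Section~\ref{sec:prox} returns to proximal mappings and gives a uniform version of the main result.

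\section{Preliminaries}\label{sec:prelim}

\subsection{Metric spaces}

Let $(X,d)$ be a nonempty metric space. For a finite set $V$, we equip $X^V$ with the metric $D$ given by $D^2(u,v):=\sum_{a\in V}d^2(u(a),v(a))$. This applies in particular to $X^2$.

A {\it geodesic} is an isometric mapping $c:[0,L]\to X$. The space is {\it geodesic} if any two of its points are joined by a geodesic. It is {\it CAT(0)} if, in addition,
\begin{equation}\label{cn}
d^2(z,m)\leq\frac12d^2(z,x)+\frac12d^2(z,y)-\frac14d^2(x,y)
\end{equation}
for all $x$, $y$, $z\in X$ and every midpoint $m$ of $x$ and $y$; see \cite[II.1.9]{BriHae99}.

A {\it chain} from $x$ to $y$ is a finite sequence $x=x_0,\ldots,x_n=y$. Its {\it length} is the sum of the numbers $d(x_{i-1},x_i)$, and its {\it mesh} is their maximum. Put
$$\ell(x,y):=\sup_{\delta>0}\ \inf\{\text{lengths of chains from $x$ to $y$ of mesh at most }\delta\}\in[0,\infty].$$
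Then $\ell$ satisfies the triangle inequality, $d\leq\ell$, and $\ell(x,y)$ is at most the length of any curve from $x$ to $y$. We call a $1$-Lipschitz curve $c:[0,L]\to X$ {\it taut} if $\ell(c(0),c(L))=L$. In that case $\ell(c(s),c(t))=|s-t|$ for all $s$, $t$. Geodesics are taut.

We fix a non-principal ultrafilter on $\N$ and use ultralimits of pointed metric spaces, which are always complete \cite[Chapter I.5]{BriHae99}. The {\it ultrapower} of $X$ consists of the classes $[x_n]$ of bounded sequences, and contains $X$ isometrically.

\subsection{Gradient flows and proximal steps}

\begin{definition}
Let $(Z,d)$ be a metric space.
\begin{enumerate}[(i)]
\item A lower semicontinuous $f:Z\to[0,\infty]$ {\bf has a gradient flow} if every point at which $f$ is finite is the initial point of a continuous curve $(u_t)_{t\geq0}$ such that, whenever $0\leq s\leq t$ and $f(v)<\infty$,
\begin{equation}\label{evi}
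d^2(u_t,v)-d^2(u_s,v)\leq\int_s^t\big(f(v)-f(u_r)\big)\,dr.
\end{equation}
\item A function $f:Z\to[0,\infty)$ {\bf has property $(P)$} if, for all $u\in Z$ and $\lambda>0$, there is a $u'\in Z$ satisfying \eqref{P}. We call $u'$ a {\bf $\lambda$-step} from $u$.
\end{enumerate}
\end{definition}

Up to a factor of $2$ in the time scale, \eqref{evi} is the integrated form of the EVI with parameter $0$. A $\lambda$-step is not required to be unique or to solve a minimization problem.

Taking $v=u$ in \eqref{P} shows that steps do not increase $f$. If $u_0,u_1,\ldots$ are successive $\tau$-steps, then, for $j\leq k$ and all $v$,
\begin{equation}\label{sum}
d^2(u_k,v)\leq d^2(u_j,v)+\tau\sum_{i=j+1}^k\big(f(v)-f(u_i)\big).
\end{equation}
In particular, $u_k$ is a $k\tau$-step from $u_0$.

\begin{proposition}\label{flowP}
A continuous $f:Z\to[0,\infty)$ which has a gradient flow has property $(P)$.
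\end{proposition}

\begin{proof}
Let $s$ minimize $r\mapsto f(u_r)$ on $[0,\lambda]$. Taking $v=u_s$ in \eqref{evi}, we get $u_\lambda=u_s$. Hence $f(u_\lambda)\leq f(u_r)$ for all $r\leq\lambda$, and $u_\lambda$ is a $\lambda$-step from $u_0$.
\end{proof}

We shall use the following form of the results of Jost and Mayer.

\begin{theorem}[{\cite[Remark 4.0.2, Theorems 4.0.4 and 4.1.2]{AGS08}}]\label{JM}
Let $Z$ be a complete CAT(0) space and $f:Z\to[0,\infty]$ be proper, convex and lower semicontinuous. Then $f$ has a gradient flow. Moreover, for all $u\in Z$ and $\lambda>0$, the function $d^2(u,\cdot)+\lambda f$ has a unique minimizer $u'$, and it satisfies \eqref{P}.
\end{theorem}

\subsection{Energies of graphs}

By a {\it graph} $\Gamma$ we always mean a finite connected graph, with a set $V$ of at least two vertices and a weight $\omega_{ab}>0$ on each edge. Its {\it Dirichlet energy} is
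$$E_\Gamma:X^V\to[0,\infty),\qquad E_\Gamma(u):=\sum_{\text{edges }\{a,b\}}\omega_{ab}\,d^2(u(a),u(b)).$$
There are constants $K$ and $C$, depending only on $\Gamma$, such that $\sqrt{E_\Gamma}$ is $K$-Lipschitz and, for every $a\in V$,
\begin{equation}\label{poin}
\sum_{b\in V}d^2(u(b),u(a))\leq CE_\Gamma(u).
\end{equation}

\begin{proposition}\label{basic}
Assume that $X$ is complete and that $E_\Gamma$ has property $(P)$. Let $x$, $y\in X$.
\begin{enumerate}[(i)]
\item If $u'$ is a $\lambda$-step from $u$, then $D(u',u)\leq2K\lambda\sqrt{E_\Gamma(u)}$.
\item We have that $\ell(x,y)<\infty$.
\item If $\mu=|V|^{-k}$ with $k\geq1$, then there is a $q\in X$ such that, for all $z\in X$,
$$d^2(q,z)\leq(1-\mu)d^2(x,z)+\mu d^2(y,z).$$
In particular, $d(q,x)\leq d(y,x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) follows from
$$D^2(u',u)\leq\lambda\big(E_\Gamma(u)-E_\Gamma(u')\big)\leq2K\lambda\sqrt{E_\Gamma(u)}\,D(u',u).$$

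Let $u_0$ take the value $y$ at one vertex and $x$ at all the others. Fix $m\geq1$ and take successive $\tau$-steps $u_k$, where $\tau:=4C/m$. Apply \eqref{sum} with a constant mapping $v$ and use \eqref{poin}. This gives $E_\Gamma(u_{k+m})\leq E_\Gamma(u_k)/4$. By (i),
$$\sum_kD(u_k,u_{k+1})\leq16KC\sqrt{E_\Gamma(u_0)},$$
and each term is $O(1/m)$. So $(u_k)$ converges to a mapping of zero energy, that is, to a constant $q$. Follow one coordinate starting at $x$ and one starting at $y$ until they are $1/m$-close. We get a chain from $x$ to $y$ of mesh $O(1/m)$ whose length is bounded independently of $m$. This proves (ii).

By \eqref{sum}, the distance from $u_k$ to any constant mapping is nonincreasing. Hence $q$ satisfies (iii) with $\mu=1/|V|$. The general case follows by induction, replacing $y$ by $q$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{main}
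Let $X$ be a complete metric space and $\Gamma$ be a finite connected weighted graph with at least two vertices. The following are equivalent:
\begin{enumerate}[(i)]
\item $X$ is a CAT(0) space (in particular, it is geodesic);
\item $E_\Gamma$ has a gradient flow on $X^V$;
\item $E_\Gamma$ has property $(P)$ on $X^V$.
\end{enumerate}
In particular, $X$ is CAT(0) iff $d^2$ has a gradient flow on $X^2$, iff condition \eqref{E} can be met for all $x$, $y\in X$ and $\lambda>0$.
\end{theorem}

If $X$ is CAT(0), then so is $X^V$, and $E_\Gamma$ is convex. So (i) implies (ii) by Theorem~\ref{JM}. By Proposition~\ref{flowP}, (ii) implies (iii). For the rest of the proof we assume (iii), and denote by $Y$ the ultrapower of $X$.

\subsection{Graphs in series}

Fix two distinct vertices $a$ and $b$ of $\Gamma$. Let $h:V\to\R$ have least energy among real functions with $h(a)=0$ and $h(b)=1$. By truncation, we may take $0\leq h\leq1$. Scaling all weights by the same factor does not affect property $(P)$, so we assume that $E_\Gamma(h)=1$. For a mapping $u$ into any metric space, composing with the $1$-Lipschitz function $d(u(a),\cdot)$ then shows that
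\begin{equation}\label{cond}
d^2(u(a),u(b))\leq E_\Gamma(u).
\end{equation}

Form $\Gamma_N$ from $N$ copies of $\Gamma$ by gluing the vertex $b$ of each copy to the vertex $a$ of the next. Its {\it terminals} are the vertex $a$ of the first copy and the vertex $b$ of the last. Put $E_N:=NE_{\Gamma_N}$, and let $G_N(x,y)$ be the infimum of $E_N$ over the mappings with terminal values $x$ and $y$. In any metric space, the following two facts hold.
\begin{enumerate}[(G1)]
\item If $z$ and $w$ are joined by a curve of length at most $\Lambda$, then $G_N(z,w)\leq\Lambda^2$.
\item If $\sqrt{G_N(x,y)}<g$, then some chain from $x$ to $y$ has length less than $g$ and mesh less than $g/\sqrt N$.
\end{enumerate}
For (G1), parametrize the curve as a $\Lambda$-Lipschitz mapping $\gamma$ on $[0,1]$, and use $\gamma((i-1+h)/N)$ on the $i$th copy. For (G2), use \eqref{cond} on each copy and the Cauchy--Schwarz inequality.

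The next proof uses a splitting scheme, as in the product formula of Cl\'ement and Maas \cite{CleMaa11}, with a very small mass placed on the non-terminal vertices.

\begin{proposition}\label{series}
For every $N$, the function $G_N$ has property $(P)$ on $Y^2$.
\end{proposition}

\begin{proof}
We first work in $X$. Fix $\lambda>0$ and $\mu=|V|^{-k}$. For mappings $u$, $v$ on the vertices of $\Gamma_N$, put
$$\Delta^2(u,v):=\sum_{p\text{ terminal}}d^2(u(p),v(p))+\mu\sum_{p\text{ not terminal}}d^2(u(p),v(p)).$$
Let $\tau\in(0,1]$. A {\it move} on one copy of $\Gamma$ changes $u$ as follows. Take an $(N\tau/\mu)$-step $u'$ for $E_\Gamma$ from the restriction of $u$ to that copy. At each non-terminal vertex $p$ of the copy, replace $u(p)$ by $u'(p)$. At a terminal $p$ lying in the copy, replace $u(p)$ by the point given by Proposition~\ref{basic}(iii) for $x=u(p)$ and $y=u'(p)$. The new mapping $\tilde u$ satisfies, for all $v$,
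$$\Delta^2(\tilde u,v)\leq\Delta^2(u,v)+N\tau\big(E_\Gamma(v|_{\text{copy}})-E_\Gamma(u')\big).$$

Starting from $u$, perform one move on each copy in turn, and call the result $u^+$. By Proposition~\ref{basic}(i), every value produced at a vertex $p$ during these $N$ moves is within $K_1\tau\sqrt{E_N(u)}$ of $u(p)$. Here $K_1$, like $K_2$ below, depends only on $\Gamma$, $N$ and $\mu$. Adding the $N$ inequalities and using that $\sqrt{E_\Gamma}$ is Lipschitz, we get
\begin{equation}\label{sweep}
\Delta^2(u^+,v)\leq\Delta^2(u,v)+\tau\big(E_N(v)-(1-K_2\tau)E_N(u)\big).
\end{equation}

Now let $\tau=\lambda/n$ with $n$ large. Put $u^0:=u$, $u^{i+1}:=(u^i)^+$ and $e_i:=E_N(u^i)$. Choose $j\in\{0,\ldots,n\}$ with $e_j$ minimal. Summing \eqref{sweep} from $j$ to $n-1$ with $v=u^j$ gives
$$\Delta^2(u^n,u^j)\leq\lambda K_2\tau e_j\leq\lambda K_2\tau e_0.$$
So $e_n-e_j\to0$ as $n\to\infty$. Summing \eqref{sweep} from $0$ to $n-1$, we obtain, for $n$ large enough and all $v$,
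\begin{equation}\label{almost}
\Delta^2(u^n,v)+\lambda E_N(u^n)\leq\Delta^2(u,v)+\lambda E_N(v)+\mu.
\end{equation}

Given $\xi=(x,y)\in X^2$, let $u$ be $y$ at the last terminal and $x$ elsewhere, and let $\xi'$ be the pair of terminal values of $u^n$. If $v$ has the pair of terminal values $\zeta$, then \eqref{poin} for $\Gamma_N$ gives
$$\Delta^2(u,v)\leq D^2(\xi,\zeta)+\mu C_1\big(D^2(\xi,\zeta)+E_N(v)\big),$$
where $C_1$ depends only on $\Gamma$ and $N$. Taking the infimum over $v$ in \eqref{almost}, we get, for all $\zeta\in X^2$,
\begin{equation}\label{almost2}
D^2(\xi',\zeta)+\lambda G_N(\xi')\leq(1+\mu C_1)D^2(\xi,\zeta)+(\lambda+\mu C_1)G_N(\zeta)+\mu.
\end{equation}

Finally, let $[\xi_k]\in Y^2$, and choose $\xi_k'$ as above for $\mu=|V|^{-k}$. The case $\zeta=\xi_k$ of \eqref{almost2} shows that $(\xi_k')$ is bounded. Since $\Gamma_N$ is finite and connected, the function $G_N$ of $Y$ is the ultralimit of the function $G_N$ of $X$. Hence $[\xi_k']$ is a $\lambda$-step from $[\xi_k]$.
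\end{proof}

\subsection{Taut curves}

For a curve $c$ and a point $z$, we write $\vp_z(s):=\frac12d^2(z,c(s))$.

\begin{proposition}\label{key}
Let $c:[0,L]\to Y$ be taut and $0<r<L$. Let $z$, $w\in Y$ be joined by a curve of length at most $\Lambda$. Then
\begin{equation}\label{Q}
s\mapsto\vp_w(s+r)-\vp_z(s)-\frac{r^2-\Lambda^2}{2r}\,s\quad\text{is nondecreasing on }[0,L-r].
\end{equation}
\end{proposition}

\begin{proof}
Fix $s\in[0,L-r]$ and $t\in(0,1/2)$. Put $\xi:=(c(s),c(s+r))$ and $\tau:=t/N^2$. Using Proposition~\ref{series}, take successive $\tau$-steps $\xi=\xi_0,\xi_1,\ldots,\xi_{N^2}$ for $G_N$. The numbers $g_k:=G_N(\xi_k)$ are nonincreasing, and $g_0\leq r^2$ by (G1). We claim that
\begin{equation}\label{rate}
g_k\geq r^2-4r^2k\tau-o(1)\qquad\text{as }N\to\infty,\text{ uniformly in }k\leq N^2.
\end{equation}

Fix $k$. For $j\in\Z$, let $\bar\xi_j$ and $\bar g_j$ be the terms of index $\min(\max(j,0),k)$. By \eqref{sum},
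$$D^2(\bar\xi_{j+N},\bar\xi_j)\leq\tau\sum_{i=1}^N(\bar g_j-\bar g_{j+i}).$$
Summed over all $j\in\Z$, the right-hand sides give $\tau N(N+1)(g_0-g_k)/2$. So, for some residue class of $j$ modulo $N$, the left-hand sides add up to at most $\tau(N+1)(r^2-g_k)/2$. At most $k/N+2$ of the terms in this class are nonzero. We thus have a chain in $Y^2$ from $\xi$ to $\xi_k$, of mesh at most $r/\sqrt N$, whose length $A$ satisfies
$$2A^2\leq(k/N+2)\,\tau(N+1)(r^2-g_k)\leq(k\tau+3/N)(r^2-g_k).$$
Its two components are chains in $Y$ of total length at most $\sqrt2A$. Join their endpoints using (G2). The result is a chain from $c(s)$ to $c(s+r)$ of mesh at most $(r+1)/\sqrt N$ and length at most $\sqrt2A+\sqrt{g_k}+1/N$.

Put $\alpha:=r-\sqrt{g_k}$, so that $r^2-g_k\leq2r\alpha$. Since $\ell(c(s),c(s+r))=r$, there are $\eps_N\to0$, independent of $k$, such that
$$\alpha\leq\eps_N+\sqrt{2r\alpha(k\tau+3/N)}\leq\eps_N+\frac\alpha2+r(k\tau+3/N).$$
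Hence $\alpha\leq2rk\tau+o(1)$, which proves \eqref{rate}.

Put $\zeta:=(z,w)$. By \eqref{sum}, \eqref{rate} and (G1),
\begin{equation}\label{euler}
D^2(\xi_{N^2},\zeta)\leq D^2(\xi,\zeta)+t(\Lambda^2-r^2)+2t^2r^2+o(1).
\end{equation}
The same estimate applies to the pair $\eta:=(c(s+tr),c(s+r-tr))$, with $(1-2t)r$ in place of $\Lambda$. As $D^2(\xi,\eta)\leq2t^2r^2$, the quadratic terms cancel, and
$$D^2(\xi_{N^2},\eta)\leq4t^3r^2+o(1).$$
Combine this with \eqref{euler} by the triangle inequality and let $N\to\infty$. We get
$$D^2(\eta,\zeta)\leq D^2(\xi,\zeta)+t(\Lambda^2-r^2)+O(t^{3/2})\qquad\text{as }t\to0.$$
Therefore $2r\big(\vp_z'(s)-\vp_w'(s+r)\big)\leq\Lambda^2-r^2$ whenever both derivatives exist. Since $\vp_z$ and $\vp_w$ are Lipschitz, \eqref{Q} follows.
\end{proof}

\begin{proposition}\label{straight}
Every taut curve $c:[0,L]\to Y$ is a geodesic.
\end{proposition}

\begin{proof}
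Put $\Phi(s,t):=\frac12d^2(c(s),c(t))$ and fix $r\in(0,L)$. Apply \eqref{Q} with $z=c(t)$, $w=c(t+r)$ and $\Lambda=r$. It shows that
$$H(s,t):=\Phi(s+r,t+r)-\Phi(s,t)$$
is nondecreasing in $s$. By symmetry, $H$ is also nondecreasing in $t$. For $t\leq s$, we get $0=H(t,t)\leq H(s,t)\leq H(s,s)=0$. As $r$ was arbitrary, $\Phi(s,t)=\vp(|s-t|)$, where $\vp:=\Phi(\cdot,0)$.

Next let $0<\delta<r$, and apply \eqref{Q} with $z=c(0)$, $w=c(r-\delta)$ and $\Lambda=r-\delta$. The function
$$s\mapsto\frac{\vp(s+\delta)-\vp(s)}\delta-\left(1-\frac\delta{2r}\right)s$$
is nondecreasing on $[0,L-r]$. Let $\delta\to0$ and then $r\to0$. We find that $\vp'(s)-s$ is nondecreasing where it exists, so $\vp(s)-s^2/2$ is convex. This function is $O(s^2)$ at $0$, and is therefore non-negative. Thus $d(c(0),c(L))\geq L$, which suffices since $c$ is $1$-Lipschitz.
\end{proof}

\begin{corollary}\label{geod}
We have that $\ell=d$ on $X$, and $Y$ is geodesic.
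\end{corollary}

\begin{proof}
Let $x\neq y$ be in $X$ and put $L:=\ell(x,y)$, which is finite by Proposition~\ref{basic}(ii). Take chains from $x$ to $y$ of mesh at most $1/n$ and length $L_n\to L$. For $s\in[0,L]$, let $c_n(s)$ be the last point of the $n$th chain reached within length $sL_n/L$. Then $c(s):=[c_n(s)]$ is a $1$-Lipschitz curve in $Y$ from $x$ to $y$. Any chain from $x$ to $y$ in $Y$ yields, on choosing representatives, chains in $X$ of almost the same mesh and length. So $c$ is taut, and $d(x,y)=L$ by Proposition~\ref{straight}.

Given $[x_n]$, $[y_n]\in Y$, we may now take chains from $x_n$ to $y_n$ of mesh at most $1/n$ and length at most $d(x_n,y_n)+1/n$. The same construction gives a geodesic between the two points.
\end{proof}

\subsection{The sharp inequality}

For $z=w$, condition \eqref{Q} says that $\vp_z''\geq1/2$, whereas \eqref{cn} requires $\vp_z''\geq1$. The next result closes this gap.

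\begin{proposition}\label{improve}
Let $Z$ be a geodesic space. Assume that \eqref{Q} holds for every geodesic $c:[0,L]\to Z$, every $r\in(0,L)$ and all $z$, $w\in Z$, with $\Lambda=d(z,w)$. Then $Z$ is CAT(0).
\end{proposition}

\begin{proof}
{\bf Step 1: the first variation.} By the case $z=w$, the function $\vp_z(s)-s^2/4$ is convex along every geodesic. Hence geodesics are unique. Indeed, if two geodesics from $x$ to $y$ differed at some time, a midpoint of their values at that time would be strictly closer than those values to both $x$ and $y$, contradicting the triangle inequality.

Let $W(x,y,\lambda)$ be the point at the fraction $\lambda$ of the way from $x$ to $y$, and put
$$\br zyx:=-\frac12\,\frac{d}{d\lambda}\Big|_{\lambda=0+}d^2(z,W(x,y,\lambda)).$$
Take right derivatives at $s=0$ in \eqref{Q} and let $r\uparrow L$. We obtain
\begin{equation}\label{sub}
d^2(z,w)\geq d^2(x,y)-2\br zyx-2\br wxy\qquad\text{for all }x,\,y,\,z,\,w,
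\end{equation}
the case $x=y$ being trivial.

Let $z\neq x$ and $x_\lambda:=W(x,z,\lambda)$, with $\lambda\in(0,1]$. We have $d(x_\lambda,\cdot)\geq d(z,\cdot)-(1-\lambda)d(x,z)$, with equality at $x$. Differentiating towards $y$ gives $\br{x_\lambda}yx\leq\lambda\br zyx$. So, by \eqref{sub} with $w=y$,
$$d^2(x_\lambda,y)\geq d^2(x,y)-2\lambda\br zyx.$$
Letting $\lambda\to0$, we get $\br yzx\leq\br zyx$. Both brackets vanish when $z=x$. Exchanging $y$ and $z$, we conclude that
\begin{equation}\label{sym}
\br yzx=\br zyx,\qquad\text{and hence}\qquad\br{W(x,z,\lambda)}yx=\lambda\br zyx.
\end{equation}
This is the commutativity condition of \cite{OhtPal17}. It implies that, for $x\neq y$,
\begin{equation}\label{var}
\frac{d}{d\lambda}\Big|_{\lambda=0+}d\big(W(x,z,\lambda),W(y,w,\lambda)\big)=-\frac{\br zyx+\br wxy}{d(x,y)}.
\end{equation}
The lower bound for the difference quotients comes from \eqref{sub} and \eqref{sym}. For the upper bound, use the triangle inequality through the midpoint $m$ of $x$ and $y$. By \eqref{sym}, $\br mzx=\frac12\br zyx$, so
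$$d(W(x,z,\lambda),m)=\frac12d(x,y)-\lambda\frac{\br zyx}{d(x,y)}+o(\lambda),$$
and likewise at $y$.

{\bf Step 2: trimming geodesics.} Fix $\eps>0$ and put $U:=\{(x,y)\in Z^2\mid d(x,y)\geq4\eps\}$. Let $T:U\to Z^2$ move $x$ and $y$ towards each other, each by the distance $\eps$. We show that $T$ does not increase the lengths of curves in $U$.

Let $\xi$, $\xi'\in U$ with $D(\xi,\xi')\leq\eps$. They are the pairs of endpoints of unit speed geodesics $\alpha:[-R,R]\to Z$ and $\beta:[-R',R']\to Z$, where $R$, $R'\geq2\eps$. We may assume that $\delta:=R-R'\geq0$. Note that $\delta\leq D(\xi,\xi')\leq\eps$. For $s\in[\eps,R]$ and $t\in[\eps,R']$, put
$$H(s,t):=d^2(\alpha(-s),\beta(-t))+d^2(\alpha(s),\beta(t))-2(s-t)^2.$$
By \eqref{sub}, the left derivative of this Lipschitz function with respect to $s$ is
$$\frac{\br{\beta(-t)}{\alpha(s)}{\alpha(-s)}+\br{\beta(t)}{\alpha(-s)}{\alpha(s)}}s-4(s-t)\geq\frac{2(s^2-t^2)}s-4(s-t)=-\frac{2(s-t)^2}s.$$
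The symmetric bound holds with respect to $t$. So, if we lower one variable by $\kappa$ while keeping $|s-t|\leq\kappa$, then $H$ grows by at most $2\kappa^3/\eps$. Using finer and finer staircases along the diagonal, we see that $H(s,s)$ is nondecreasing in $s$. Now follow the path
$$(R,R')\to(R',R')\to(R-\eps,R-\eps)\to(R-\eps,R'-\eps).$$
Along it, $H$ grows by at most $4\delta^3/\eps$, and $s-t$ has the same value at both ends. Therefore
$$D^2(T\xi,T\xi')\leq D^2(\xi,\xi')\left(1+\frac4\eps D(\xi,\xi')\right).$$
The claim follows by taking fine partitions of a curve.

{\bf Step 3: convexity of the distance.} Let $x_t:=W(x,z,t)$, $y_t:=W(y,w,t)$ and $\rho(t):=d(x_t,y_t)$. Suppose that $\rho>0$ on $[s,t]$, and choose $\eps>0$ with $\rho\geq4\eps$ there. The curve $r\mapsto(x_r,y_r)$, $r\in[s,t]$, is a shortest path in $Z^2$ and lies in $U$. By Step 2,
$$D\big(T(x_s,y_s),T(x_t,y_t)\big)\leq D\big((x_s,y_s),(x_t,y_t)\big).$$
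Bound the square of the left-hand side from below by applying \eqref{sub} at the pairs $(x_s,x_t)$ and $(y_s,y_t)$. Using \eqref{sym}, we obtain
$$\frac{\br{x_t}{y_s}{x_s}+\br{y_t}{x_s}{y_s}}{\rho(s)}+\frac{\br{x_s}{y_t}{x_t}+\br{y_s}{x_t}{y_t}}{\rho(t)}\geq0.$$
By \eqref{var}, this says that the right derivative of $\rho$ at $s$ is at most its left derivative at $t$. So $\rho$ is convex on every interval where it is positive.

{\bf Step 4: conclusion.} Take $x\neq y$ and $w=z$ in Step 3. Then $\rho$ is convex up to its first zero, which lies in $(0,1]$. So its right derivative at $0$ is at most $-\rho(0)$. By \eqref{var},
$$\br zyx+\br zxy\geq d^2(x,y).$$
Applied to all pairs of points on a geodesic, this says that $\vp_z(s)-s^2/2$ is convex, which gives \eqref{cn}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
By Corollary~\ref{geod}, $Y$ is geodesic. By Propositions~\ref{key} and~\ref{improve}, it is CAT(0). Let $x$, $y\in X$. Since $\ell=d$ on $X$, there are $z_n\in X$ whose distances to $x$ and to $y$ both tend to $d(x,y)/2$. By \eqref{cn}, they converge to the midpoint of $x$ and $y$ in $Y$. As $X$ is complete, it is closed in $Y$ and contains this midpoint. So $X$ is a convex subset of $Y$, and is therefore CAT(0).
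\end{proof}

\begin{remark}
It matters that both variables of $d^2$ move. In a closed ball of radius less than $\pi/4$ in the unit $2$-sphere, every section $d^2(\cdot,a)$ is smooth and convex, and has a gradient flow. This ball is not CAT(0).
\end{remark}

\section{The harmonic map heat flow}\label{sec:heat}

Let $M$ be a compact connected Riemannian manifold of positive dimension, without boundary. We write $D$ for the metric of $L^2(M;X)$ and $E$ for the Korevaar--Schoen energy \cite{KorSch93}. It is lower semicontinuous, and we normalize it so that $E(\theta)=\int_M|\nabla\theta|^2$ for real functions $\theta$. If $F$ is a $1$-Lipschitz mapping between target spaces, then $E(F\circ u)\leq E(u)$. In this section, $\Delta$ is the Laplacian of $M$.

The energy does not see pairs of points that no rectifiable curve joins. For instance, it has a trivial gradient flow when $X$ has two points. For this reason we now assume that $X$ is geodesic.

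\begin{theorem}
Let $M$ be as above and $X$ be a complete geodesic space. Then $E$ has a gradient flow on $L^2(M;X)$ iff $X$ is CAT(0).
\end{theorem}

\begin{proof}
If $X$ is CAT(0), then so is $L^2(M;X)$, and $E$ is convex \cite{KorSch93}. So Theorem~\ref{JM} applies; this direction is due to Mayer \cite{May98}. For the converse, let $c:[0,L]\to X$ be a geodesic. By Proposition~\ref{improve}, it suffices to prove \eqref{Q} with $\Lambda=d(z,w)$.

Let $\theta:M\to(0,L)$ be smooth. Put $u_0:=c\circ\theta$ and $A:=\|\Delta\theta\|_{L^2}$. For any $u$ of finite energy, the function $g:=d(c(0),u(\cdot))$ satisfies $|g-\theta|\leq d(u,u_0)$ pointwise. Hence
$$E(u)\geq E(g)\geq E(\theta)-2\int_M(g-\theta)\Delta\theta\geq E(\theta)-2AD(u,u_0).$$
Let $(u_t)$ be a gradient flow starting at $u_0$. By \eqref{evi} with $v=u_0$, we have $D^2(u_t,u_0)\leq2A\int_0^tD(u_r,u_0)\,dr$, so $D(u_t,u_0)\leq At$. Thus, for every $v$ of finite energy,
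$$D^2(u_t,v)\leq D^2(u_0,v)+t\big(E(v)-E(\theta)\big)+A^2t^2.$$
For small $t$, put $v_t:=c\circ(\theta+t\Delta\theta)$. Then $D(u_0,v_t)=At$ and $E(v_t)\leq E(\theta)-2A^2t+O(t^2)$, so $D^2(u_t,v_t)=O(t^3)$. It follows that
\begin{equation}\label{heat}
D^2(v_t,v)-D^2(u_0,v)\leq t\big(E(v)-E(\theta)\big)+O(t^{3/2}).
\end{equation}

We now choose $\theta$ and $v$. Take two disjoint small closed balls in $M$. Let $h:M\to[0,1]$ be continuous, equal to $0$ on the first ball and to $1$ on the second, and harmonic elsewhere. If $\psi$ is smooth on $[0,1]$ and constant near each endpoint, then $\psi\circ h$ is smooth and $\Delta(\psi\circ h)=\psi''(h)|\nabla h|^2$. This function has integral zero for every such $\psi$. Hence $h$ sends the measure $|\nabla h|^2\,d\mathrm{vol}$ to $\kappa$ times the Lebesgue measure on $(0,1)$, for some $\kappa>0$.

Fix $r\in(0,L)$ and $\delta\in(0,1/2)$. Choose such a $\psi$ which goes from $0$ to $r$, is convex on $[0,\delta]$, affine on $[\delta,1-\delta]$ and concave on $[1-\delta,1]$. Let $\gamma:[0,1]\to X$ equal $z$ on $[0,\delta]$ and $w$ on $[1-\delta,1]$, and follow a geodesic at constant speed in between. For $s\in(0,L-r)$, take $\theta:=s+\psi\circ h$ and $v:=\gamma\circ h$. Then $E(\theta)\geq\kappa r^2$ and $E(v)\leq\kappa\Lambda^2/(1-2\delta)$. Put
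$$\Psi_\delta(s):=\int_0^\delta\vp_z(s+\psi(p))\,\psi''(p)\,dp+\int_{1-\delta}^1\vp_w(s+\psi(p))\,\psi''(p)\,dp.$$
By Fubini's theorem and dominated convergence, for almost every $s$ the left-hand side of \eqref{heat} has derivative $2\kappa\Psi_\delta'(s)$ at $t=0$. Therefore
$$s\mapsto\Psi_\delta(s)-\frac s2\left(\frac{\Lambda^2}{1-2\delta}-r^2\right)$$
is nonincreasing. As $\delta\to0$, the slope of the affine part of $\psi$ tends to $r$, so $\Psi_\delta(s)\to r\big(\vp_z(s)-\vp_w(s+r)\big)$. This gives \eqref{Q}.
\end{proof}

\section{Proximal mappings}\label{sec:prox}

Let $(X,d,W)$ be a $W$-hyperbolic space, for instance a normed space or a $UCW$-hyperbolic space; see \cite{Sip25} for the axioms. For $\lambda>0$, put $\sigma:=\lambda/(1+2\lambda)$ and
$$J_\lambda(x,y):=\big(W(x,y,\sigma),W(y,x,\sigma)\big).$$
By the triangle inequality, $J_\lambda\xi$ minimizes $D^2(\xi,\cdot)+\lambda d^2$ on $X^2$. By the axiom $(W4)$ and the convexity of the square function, $J_\lambda$ is nonexpansive. So the squared distance has nonexpansive proximal mappings throughout this class. The estimate \eqref{P} is far more restrictive.

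\begin{corollary}
Let $(X,d,W)$ be a complete $W$-hyperbolic space. The mappings $J_\lambda$, $\lambda>0$, all satisfy \eqref{P} for $f=d^2$ iff $X$ is CAT(0). If $X$ is not CAT(0), then no other family of self-mappings of $X^2$ does so either.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{JM} and~\ref{main}.
\end{proof}

The main result also has a finitary form, which uses a single step size and does not need completeness.

\begin{corollary}\label{unif}
For every $\eps\in(0,1)$ there is a $\lambda>0$ with the following property. Let $X$ be any metric space in which \eqref{E} can be met, for this $\lambda$, at every pair of points. Then, for all $x$, $y\in X$, there is an $m\in X$ such that
$$d^2(z,m)\leq\frac12d^2(z,x)+\frac12d^2(z,y)-\left(\frac14-\eps\right)d^2(x,y)$$
for all $z$ with $d(z,x)\leq d(x,y)/\eps$.
\end{corollary}

\begin{proof}
Otherwise there are counterexamples $(X_n,x_n,y_n)$ for $\lambda=1/n$. After rescaling, $d(x_n,y_n)=1$. By \eqref{sum}, $X_n$ satisfies \eqref{E} for every positive integer multiple of $1/n$. So the ultralimit of the pointed spaces $(X_n,x_n)$ satisfies it for every $\lambda>0$, and is CAT(0) by Theorem~\ref{main}. Let $[m_n]$ be the midpoint of $[x_n]$ and $[y_n]$, and let $z_n$ witness the failure of the conclusion for $m_n$. Then $d(z_n,x_n)\leq1/\eps$, and $[z_n]$ violates \eqref{cn}.
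\end{proof}

This argument gives no value for $\lambda$. Finding an explicit dependence on $\eps$ in Corollary~\ref{unif} seems a natural problem for the methods of proof mining.

\end{document}
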